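# A short convergence proof for the Euler preconditioned SHSS method for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ma gave a necessary and sufficient condition for the convergence (semi-convergence) of the Euler preconditioned single-step HSS (EP-SHSS) method. It applies to consistent systems $(W+\mathrm iT)x=b$ with $W,T$ symmetric positive semi-definite, for a shift $\alpha>0$ and an angle $\theta\in(0,\frac\pi2)$. We prove this theorem by one short argument that covers non-singular and singular systems together, without a block reduction or a semi-convergence criterion. We also derive their parameter formulas from plane geometry: the shift is found by dropping a perpendicular, and the angle by bisecting a sector. These formulas optimize a Rayleigh-quotient factor in which the vector is held fixed. An exact example shows that they need not minimize the spectral radius itself.

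**Mathematics Subject Classification.** 65F10, 65F08, 15A60.

**Keywords and phrases.** Complex symmetric linear systems, EP-SHSS method, convergence, semi-convergence, numerical range.

## 1. Introduction

Consider the linear system

$$Ax\equiv(W+\mathrm iT)x=b,\qquad b\in\operatorname{range}(A),\tag{1.1}$$

where $W,T\in\mathbb R^{n\times n}$ are nonzero symmetric positive semi-definite matrices and $\mathrm i=\sqrt{-1}$. The matrix $A$ may be singular. Discretized damped vibration problems and complex Helmholtz equations are typical sources of (1.1); see [2, 8].

For non-singular $A$, many solvers descend from the Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [4]. They include the modified HSS method and its preconditioned form, due to Bai, Benzi and Chen [2, 3], and the single-step HSS (SHSS) method of Li and Wu [12]. Hezari *et al.* [8, 9] multiply the system by a complex scalar before splitting it, and then optimize the scalar.

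For singular $A$, one asks for semi-convergence: every initial guess should lead to some solution. This was studied for the HSS method by Bai [1], for the modified HSS method by Chen and Liu [7], and for a two-parameter variant by Chao and Chen [6].

Li and Ma [11] obtained the EP-SHSS method by applying SHSS to $e^{-\mathrm i\theta}Ax=e^{-\mathrm i\theta}b$. Their main result is a necessary and sufficient condition for its convergence and semi-convergence when $\alpha>0$ and $0<\theta<\frac\pi2$ [11, Theorems 3.1 and 4.2]. Their proof, the only one known to us, has two stages. The non-singular case uses a non-singularity criterion from [3], a definiteness lemma and a Rayleigh quotient. The singular case is then reduced to it by a null space lemma from [1], a unitary block decomposition from [6], an index computation, and the characterization of semi-convergence in [5].

In this paper, we keep their Rayleigh quotient and replace the rest by a three-line lemma and one observation. The corrections $x^{(k+1)}-x^{(k)}$ stay in an invariant subspace that contains no nonzero null vector of $A$. On this subspace they can be summed as a geometric series, whether or not $A$ is singular. Working on such a subspace is a classical idea for singular systems [5, 10], but we need no result from that theory.

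We also shorten the derivation of the parameters in [11, Theorems 3.2 and 4.3], which is done there by differentiation and by balancing two monotone functions. The formula for the angle appeared earlier, for positive definite $W$, in [8, Lemma 2.4], where it follows from a case analysis and a quadratic equation. We recognize it as a half-angle formula. The angle is the *phase center* of $A$ in the terminology of [13, 14]. The optimality statements in [11] are false if read literally as statements about the spectral radius, so we prove them for the quantity that the calculation in [11] actually minimizes.

Section 2 recalls the method. Section 3 contains the whole proof of the main theorem. Section 4 treats the parameters and the preconditioned matrix, Section 5 gives two exact examples, and Section 6 concludes.

## 2. The EP-SHSS method and its correction form

Throughout, $\theta\in(0,\frac\pi2)$, and $\alpha>0$ unless stated otherwise. Write

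$$e^{-\mathrm i\theta}A=H+\mathrm iS,\qquad H=\cos(\theta)W+\sin(\theta)T,\qquad S=\cos(\theta)T-\sin(\theta)W.$$

Both $H$ and $S$ are real symmetric, and $H$ is positive semi-definite.

**Algorithm 2.1** (The EP-SHSS method [11]). Choose $x^{(0)}\in\mathbb C^n$. For $k=0,1,2,\dots$, solve

$$(\alpha I+H)x^{(k+1)}=(\alpha I-\mathrm iS)x^{(k)}+e^{-\mathrm i\theta}b.$$

With the preconditioner $M=e^{\mathrm i\theta}(\alpha I+H)$, a step takes the form

$$x^{(k+1)}-x^{(k)}=M^{-1}(b-Ax^{(k)}),\tag{2.1}$$

and the iteration matrix is

$$G=I-M^{-1}A=(\alpha I+H)^{-1}(\alpha I-\mathrm iS).$$

We call the method *(semi-)convergent* if $x^{(k)}$ tends to a solution of (1.1) for every $x^{(0)}$. For non-singular $A$, this is ordinary convergence.

To a unit vector $x\in\mathbb C^n$ we attach the real numbers

$$\tilde a=x^*Hx\geqslant0,\qquad \tilde b=x^*Sx,\qquad\text{so that}\qquad \tilde a+\mathrm i\tilde b=e^{-\mathrm i\theta}x^*Ax.\tag{2.2}$$

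## 3. Convergence and semi-convergence properties

We use two textbook facts. First, if $C$ is Hermitian positive semi-definite and $x^*Cx=\|C^{1/2}x\|_2^2=0$, then $Cx=0$. Second, if all eigenvalues of a linear operator $L$ on a finite-dimensional complex space have modulus less than one, then $\sum_kL^k$ converges.

**Lemma 3.1.** *For a unit vector $x$, the conditions $Ax=0$, $\tilde a=0$ and $Wx=Tx=0$ are equivalent, and they imply $x^*A=0$.*

*Proof.* If $Ax=0$, then $\tilde a=0$ by (2.2). If $\tilde a=0$, then its non-negative summands $\cos(\theta)x^*Wx$ and $\sin(\theta)x^*Tx$ vanish, so $Wx=Tx=0$. This in turn gives $Ax=0$ and $x^*A=0$. □

**Theorem 3.1.** *Let $A=W+\mathrm iT$, singular or not, with $W,T\in\mathbb R^{n\times n}$ symmetric positive semi-definite. Let $b\in\operatorname{range}(A)$, $\alpha>0$ and $\theta\in(0,\frac\pi2)$. If $Gx=\lambda x$ and $\|x\|_2=1$, then*

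$$\lambda=\frac{\alpha-\mathrm i\tilde b}{\alpha+\tilde a}.\tag{3.1}$$

*The EP-SHSS method is (semi-)convergent if and only if*

$$\alpha>\max\left\{0,\ \frac{\tilde b^2-\tilde a^2}{2\tilde a}\right\}\tag{3.2}$$

*for every unit eigenvector $x$ of $G$ with $Ax\neq0$.*

*Proof.* Multiplying $(\alpha I-\mathrm iS)x=\lambda(\alpha I+H)x$ by $x^*$ gives (3.1). If $Ax\ne0$, then $\tilde a>0$ by Lemma 3.1. Hence (3.2) is equivalent to $\alpha^2+\tilde b^2<(\alpha+\tilde a)^2$, that is, to $|\lambda|<1$.

*Necessity.* Let $Gx=\lambda x$ with $Ax\neq0$, and start from a solution of (1.1) plus $x$. The residual at step $k$ is $-\lambda^kAx$, which tends to zero only if $|\lambda|<1$.

*Sufficiency.* The subspace $V=\operatorname{range}(M^{-1}A)=\operatorname{range}(I-G)$ is invariant under $G$. No unit vector $x\in V$ satisfies $Ax=0$. Otherwise, writing $Mx=Ay$, we would get from Lemma 3.1

$$e^{\mathrm i\theta}\alpha=x^*Mx=x^*Ay=0.$$

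Thus (3.2) applies to every unit eigenvector in $V$, and all eigenvalues of $G|_V$ have modulus less than one. By (2.1), the corrections $d^{(k)}=x^{(k+1)}-x^{(k)}$ lie in $V$ and satisfy $d^{(k+1)}=Gd^{(k)}$. So $\sum_kd^{(k)}$ converges, and $x^{(k)}$ has a limit. By (2.1) again, the limit solves (1.1). □

**Remark 3.1.** For non-singular $A$, the restriction $Ax\neq0$ is automatic, and Theorem 3.1 is [11, Theorem 3.1].

For singular $A$, it is [11, Theorem 4.2] written without coordinates. That theorem is phrased with a unitary $U$ such that $U^*AU=\operatorname{diag}(\hat A,0)$, where $\hat A$ is non-singular, and $U^*GU=\operatorname{diag}(\hat G,I)$. It imposes (3.2) on the eigenvectors $\hat x$ of $\hat G$. An eigenvector of $G$ has $Ax\ne0$ exactly when $\lambda\neq1$. These eigenvectors are therefore precisely the vectors $U\binom{\hat x}{0}$, and the corresponding Rayleigh quotients agree.

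**Remark 3.2.** The proof shows that $\operatorname{range}(I-G)\cap\operatorname{null}(I-G)=\{0\}$, whether or not (3.2) holds. For singular $A$ and $\theta\in(0,\frac\pi2)$, the identity $\operatorname{index}(I-G)=1$ of [11, Theorem 4.1] is thus a by-product.

## 4. Quasi-optimal parameters and preconditioning properties

For any unit vector $x$ with $Ax\neq0$, define

$$f_x(\alpha,\theta)=\left|\frac{\alpha-\mathrm i\tilde b}{\alpha+\tilde a}\right|.$$

By (3.1), this factor equals $|\lambda|$ when $x$ is an eigenvector of $G$. The calculation in [11] treats $\tilde a$ and $\tilde b$ as independent of $\alpha$, so it minimizes $f_x$ with $x$ held fixed.

By Lemma 3.1 and (2.2), $Ax\ne0$ implies $x^*Ax\neq0$. For every such $x$ we may therefore put

$$\varphi(x)=\arg(x^*Ax)\in[0,\tfrac\pi2].$$

We call $\mu\in[0,\infty]$ a *generalized eigenvalue* of $(W,T)$ if $Tx=\mu Wx$ for some $x$ with $Ax\neq0$. For $\mu=\infty$ the equation means $Wx=0$, and we set $\arctan\infty=\frac\pi2$. The next lemma is the Rayleigh–Ritz principle in angular form. We prove it because $W$ and $T$ may both be singular.

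**Lemma 4.1.** *The function $\varphi$ has minimum $\varphi_-=\arctan\mu_{\min}$ and maximum $\varphi_+=\arctan\mu_{\max}$, where $\mu_{\min}$ and $\mu_{\max}$ are the extreme generalized eigenvalues of $(W,T)$.*

*Proof.* A generalized eigenpair satisfies $\varphi(x)=\arctan\mu$, so it suffices to show that both extrema are attained at generalized eigenvectors. Scaling $x$, or adding a null vector of $A$ to it, does not change $\varphi(x)$. Hence the extrema are attained on the compact unit sphere of $\operatorname{null}(A)^\perp$. If $\beta=\varphi(x)$ is one of them, the form

$$y^*\big[\cos(\beta)T-\sin(\beta)W\big]y=\Im\big(e^{-\mathrm i\beta}y^*Ay\big)$$

is semi-definite and vanishes at $y=x$. Therefore $\cos(\beta)Tx=\sin(\beta)Wx$. □

**Theorem 4.1.** *Let $W,T\in\mathbb R^{n\times n}$ be nonzero and symmetric positive semi-definite. For a fixed unit vector $x$ with $Ax\ne0$ and a fixed $\theta\in(0,\frac\pi2)$, the unique minimizer of $f_x(\alpha,\theta)$ over $\alpha\geqslant0$ and the minimum value are*

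$$\alpha^*=\frac{\tilde b^2}{\tilde a},\qquad f_x(\alpha^*,\theta)=\frac{|\tilde b|}{\sqrt{\tilde a^2+\tilde b^2}}=\sin|\varphi(x)-\theta|.\tag{4.1}$$

*Let $\sigma(\theta)$ be the largest of these minimum values over all such $x$. Then $\sigma$ is minimized exactly at*

$$\theta^*=\frac{\varphi_-+\varphi_+}{2}\in\left(0,\frac\pi2\right),\qquad\text{and}\qquad\sigma(\theta^*)=\sin\gamma,\quad\text{where }\gamma=\frac{\varphi_+-\varphi_-}{2}.\tag{4.2}$$

*If $\mu_{\max}<\infty$, then, with $R=\sqrt{(1+\mu_{\min}^2)(1+\mu_{\max}^2)}$,*

$$\tan\theta^*=\frac{\mu_{\min}\mu_{\max}-1+R}{\mu_{\min}+\mu_{\max}},\qquad\cot\theta^*=\frac{1-\mu_{\min}\mu_{\max}+R}{\mu_{\min}+\mu_{\max}}.\tag{4.3}$$

*Proof.* Put $z=\tilde a+\mathrm i\tilde b$, which has argument $\varphi(x)-\theta$ by (2.2). Then

$$f_x(\alpha,\theta)=\left|1-\frac{z}{\alpha+\tilde a}\right|\tag{4.4}$$

is the distance from $1$ to a point of the line $\mathbb Rz$. The perpendicular from $1$ to this line has length $|\tilde b|/|z|$ and foot $\tilde az/|z|^2$. The point is the foot exactly when $\alpha+\tilde a=|z|^2/\tilde a$. This proves (4.1).

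The largest value of $|\varphi(x)-\theta|$ is the distance from $\theta$ to the farther end of $[\varphi_-,\varphi_+]$, and it is less than $\frac\pi2$. Hence

$$\sigma(\theta)=\sin\big(\gamma+|\theta-\theta^*|\big).$$

Since $T\neq0$ gives $\varphi_+>0$ and $W\ne0$ gives $\varphi_-<\frac\pi2$, we obtain (4.2).

Finally, the addition formulas give $\cos2\theta^*=(1-\mu_{\min}\mu_{\max})/R$ and $\sin2\theta^*=(\mu_{\min}+\mu_{\max})/R$. So (4.3) is the pair of identities $\tan\theta^*=(1-\cos2\theta^*)/\sin2\theta^*$ and $\cot\theta^*=(1+\cos2\theta^*)/\sin2\theta^*$. □

**Remark 4.1.** Equations (4.1) and (4.3) are the formulas of [11, Theorems 3.2 and 4.3]. The form (4.2) also covers $\mu_{\max}=\infty$. If $\tilde b=0$, then $\alpha^*=0$, and positive shifts reach the value in (4.1) only in the limit $\alpha\to0_+$.

**Corollary 4.1.** *For the system (1.1), let $\theta=\theta^*$ or $\theta=\frac\pi4$. Then the EP-SHSS method is (semi-)convergent for every $\alpha>0$. For $\theta=\theta^*$, every nonzero eigenvalue $\xi$ of $M^{-1}A$ satisfies $0<\Re(\xi)<1$ and $|\arg\xi|\leqslant\gamma\leqslant\frac\pi4$.*

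*Proof.* For both angles, $|\varphi(x)-\theta|\leqslant\frac\pi4$ whenever $Ax\neq0$. Thus $|\tilde b|\leqslant\tilde a$, and (3.2) holds. A unit eigenvector for $\xi\neq0$ has $Ax\neq0$, and (3.1) gives $\xi=(\tilde a+\mathrm i\tilde b)/(\alpha+\tilde a)$. This number has real part $\tilde a/(\alpha+\tilde a)$ and argument $\varphi(x)-\theta$. □

## 5. Numerical examples

The following examples, computed in exact arithmetic, explain the wording of Theorem 4.1.

**Example 1** (Non-singular case). Let $A=\operatorname{diag}(1,\,7+24\mathrm i)$. Then $\mu_{\min}=0$, $\mu_{\max}=\frac{24}7$ and $\tan\theta^*=\frac34$. At $\theta=\theta^*$, the matrix $G$ is diagonal with distinct eigenvalues $\lambda_1,\lambda_2$. Its eigenvectors give $(\tilde a,\tilde b)=(\frac45,-\frac35)$ and $(20,15)$, so

$$|\lambda_1|^2=\frac{\alpha^2+9/25}{(\alpha+4/5)^2},\qquad|\lambda_2|^2=\frac{\alpha^2+225}{(\alpha+20)^2}.$$

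For both eigenvectors, (4.1) gives the value $\frac35$, but at the different shifts $\frac9{20}$ and $\frac{45}4$.

By (4.4), $|\lambda_1|$ increases for $\alpha\geqslant\frac9{20}$, and $|\lambda_2|$ decreases for $\alpha\leqslant\frac{45}4$. At $\alpha=\frac32$ their squares are $\frac{261}{529}$ and $\frac{909}{1849}$, both strictly between $0.49$ and $0.5$. Hence the spectral radius satisfies

$$\rho(G)>0.7\qquad\text{for }\theta=\theta^*\text{ and all }\alpha>0.$$

In particular, it never equals $\frac35$. Also, $\rho(G)^2>0.5$ at both $\alpha=\frac9{20}$ and $\alpha=\frac{45}4$, so neither shift minimizes it. Thus $f_x$ cannot be replaced by $\rho(G)$ in (4.1), as a literal reading of [11, Theorem 3.2] would require.

The angle $\theta^*$ is likewise only quasi-optimal. For $\tan\theta=\frac{20}{21}$ and $\alpha=\frac{20}{29}$, we have $|\lambda_1|^2=\frac{800}{1681}$ and $|\lambda_2|^2=\frac{132896}{418609}$, so $\rho(G)<0.7$.

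**Example 2** (Singular case). Let $A=\operatorname{diag}(1,\,7+24\mathrm i,\,0)$. The eigenvalues of $G$ other than $1$ are those of Example 1, so the same conclusions hold for the semi-convergence factor $\max\{|\lambda_1|,|\lambda_2|\}$.

In [11, Theorem 4.3], the angle is expressed through the extreme *nonzero* generalized eigenvalues. Discarding $\mu=0$ here gives $\tan\theta=\frac{24}7$ and $\sigma(\theta)=\frac{24}{25}$, whereas $\sigma(\theta^*)=\frac35$. One should therefore discard only the null vectors of $A$, as in Section 4, and keep the eigenvalue zero when it remains.

## 6. Conclusions

For consistent systems (1.1), with $\alpha>0$ and $\theta\in(0,\frac\pi2)$, the convergence and semi-convergence criteria of Li and Ma follow together from their Rayleigh quotient and one geometric series. The singular case needs no separate theory. Their parameter formulas describe the foot of a perpendicular and the bisector of a sector. These choices are optimal for the fixed-vector factor in the sense of Theorem 4.1, but not in general for the spectral radius.
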